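# Minimizing Hypergraph Cuts and Decomposable Submodular Functions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer showed that minimizing a $[0,1]$-valued submodular function from samples, to any error below the trivial $1/2-o(1)$, requires exponentially many samples. We determine what happens for the structured functions used in applications. A sum of $m$ concave functions of linear forms with weights in $\{0,\dots,W\}$ can be minimized exactly from $n^{O(W^5\log m)}$ samples of one fixed distribution, and the exponent must grow polynomially with $W$.

Our main result concerns hypergraph cut functions with polynomially many hyperedges of any size, a class that includes coverage functions with modular costs. If data is collected in $r$ rounds, then $n^{\Theta((\log n)^{1/r})}$ samples are necessary and sufficient for exact minimization. With polynomially many samples, the number of rounds is therefore $\Theta(\log\log n)$. Beating the error $1/2-o(1)$ is almost as expensive as minimizing exactly.

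## 1 Introduction

A submodular function $f:2^N\to\mathbb R$ on $N=[n]$ can be minimized in polynomial time given an oracle for its values [GLS81, IFF01]. In machine learning, the oracle is often replaced by data. Balkanski and Singer [BS17] proved that minimization then fails in general. They gave a PAC-learnable family with range $[0,1]$ for which $e^{\Omega(n^{1/4})}$ samples are needed to achieve additive error below $1/2-o(1)$. Error $1/2$ is achieved by tossing a coin between $\emptyset$ and $N$.

Their theorem does not say whether this barrier affects the functions that are minimized in practice, or how much it helps to go back and collect more data.

**The functions.** We study two standard classes.

- **Decomposable functions.** A function is *$(m,W)$-decomposable* if $f(S)=\sum_{j=1}^m\phi_j(w_j(S))$, where $w_j\in\{0,\dots,W\}^N$, $w_j(S)=\sum_{a\in S}w_j(a)$, and the $\phi_j$ are arbitrary real functions. Concave $\phi_j$ give the decomposable submodular functions of Stobbe and Krause [SK10]. The case $W=1$ already contains all cardinality-based potentials.

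- **Cut functions.** A *cut function with $m$ hyperedges* has the form
$$f(S)=\text{const}-\sum_{e\in E}\big(\alpha_e\mathbf 1[e\cap S=\emptyset]+\beta_e\mathbf 1[e\subseteq S]\big),$$
where $E$ is a family of at most $m$ nonempty sets, $\alpha_e,\beta_e\ge0$ and $\alpha_e+\beta_e>0$. Up to the constant, these are the $s$–$t$ cut functions of weighted hypergraphs, or the binary $P^n$ Potts energies of computer vision [KKT07]. Taking $\beta=0$ gives coverage functions, and singleton hyperedges give arbitrary modular terms. Cut functions are $(m,1)$-decomposable.

**Optimization from rounds of samples.** In each of $r$ rounds, an algorithm chooses a distribution based on the data so far and receives i.i.d. samples $(S,f(S))$ from it. The model of [BS17] is the case $r=1$. Samples can be simulated by a batch of value queries. Conversely, $O(q\log(q/\delta))$ uniform samples from a list of $q$ queries reveal all their values with probability $1-\delta$. We therefore count queries. The question is:

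*How many samples, in how many rounds, are needed to minimize these functions?*

**Main result.** For cut functions with between $n$ and $\mathrm{poly}(n)$ hyperedges, we prove the following bounds (Theorem 14).

| Goal | Samples in $r$ rounds | Rounds with $\mathrm{poly}(n)$ samples |
|---|---|---|
| Exact minimizer | $n^{\Theta((\log n)^{1/r})}$ | $\Theta(\log\log n)$ |
| Error below $1/2-o(1)$ | $n^{\Omega((\log n/\log\log n)^{1/r}/r)}$ | $\Omega(\log\log n/\log\log\log n)$ |

For every fixed $r$, the sample complexity is thus $n^{(\log n)^{1/r\pm o(1)}}$ at every constant error in $[0,1/2)$. By comparison, exact minimization of general submodular functions with polynomially many queries takes $\Omega(n/\log n)$ rounds [CGJS22].

The algorithm is deterministic, runs in time polynomial in the size of its data, and recovers all of $f$. It therefore applies to other optimization problems too. For example, coverage functions over a polynomial-size universe can be maximized within $1-1/e$ under a cardinality constraint in $O(\log\log n)$ rounds. General monotone submodular functions need $\Omega(\log n/\log\log n)$ rounds [BS18].

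For the larger decomposable class, one round of $n^{O(W^5\log m)}$ samples suffices, and $n^{\Omega(\sqrt W)}$ samples are needed even for three terms (Theorem 4 and Proposition 5). Among decomposable functions of polynomial size, exponential hardness therefore requires large weights.

**Technical overview.** The one-round result rests on a structural fact: a nonzero decomposable function cannot vanish on a small neighborhood of a maximal chain.

For cut functions, finite differences of $f$ give the moments of a positive measure on the hyperedges, apart from a few corrupted entries. Positivity lets us find polynomially many monomials that span all monomials of degree $d$ on the unknown hyperedges. Their $c$-fold products span degree $cd$. Each round thus multiplies the degree by $c$ at a cost of $m^{O(c)}$ queries, and degree $\log m$ determines the function.

The lower bounds nest $r$ levels of masks. The key step hides each level from all small queries by adding few hyperedges of negligible total weight.

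### 1.1 Related work

Optimization from samples was introduced in [BRS17], which proves hardness of maximizing coverage functions using functions that agree on small sets. We borrow this idea, and the use of masking elements, from [BRS17, BS17]. Round lower bounds for general submodular minimization appear in [BS20, CCK21, CGJS22]. For integer values in $[-M,M]$, [CGJS23] achieves $\tilde O(n^{1/3}M^{2/3})$ rounds with polynomially many queries, or two rounds with $n^{O(M)}$ queries.

The closest algorithms concern reconstruction. Hyperedges of bounded size give a low-degree polynomial, which is easily interpolated. Sparse polynomials on the Boolean cube can be interpolated from $n^{O(\log m)}$ nonadaptive values [RB91, CDGK91], which handles coverage functions when $r=1$. Large cut hyperedges and general concave terms are not sparse polynomials. Chakrabarty and Huang [CH15] reconstruct coverage functions with $O(mn)$ queries, processing one element at a time. Chen, Khanna and Nagda [CKN21] sparsify hypergraphs using edge samples in addition to cut values. An $\Omega(\log\log n)$ round bound is known for learning hypermatchings from the weaker edge-detecting oracle [BHW22].

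Lemma 1 is the standard Hankel-matrix method for weighted automata [BBB+00]. Reading polynomial relations from a moment matrix is classical [Lau09]. Interpolation at squares, used in Lemma 11, appears in the dual polynomial for OR [Špa08].

## 2 Warm up: a Single Round

Throughout, $\log$ is in base 2 and $m,n\ge2$. To *reconstruct* $f$ means to collect values from which any $f(S)$ can be computed in time polynomial in the size of the collected data. A reconstructed submodular function can be minimized exactly by [IFF01].

### 2.1 Reconstructing decomposable functions

For $I\subseteq N$, let $V_I$ be the span of the functions $T\mapsto f(T\cup R)$ on $2^I$, over all $R\subseteq N\setminus I$. A *test family for $I$* is a family of subsets of $I$, containing $\emptyset$, on which no nonzero member of $V_I$ vanishes identically.

**Lemma 1.** *Given test families $\mathcal P_i$ for $[i]$ and $\mathcal Q_i$ for $N\setminus[i]$, for $0\le i\le n$, each of size at most $q$, one round of $O(nq^2)$ queries reconstructs $f$.*

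*Proof.* For every $i\ge1$ and $Q\in\mathcal Q_i$, query $P\cup Q$ for all $P\in\mathcal P_{i-1}\cup\mathcal P_i$, and query $P\cup\{i\}\cup Q$ for all $P\in\mathcal P_{i-1}$.

Consider the matrix $(f(P\cup Q))$ with rows $P\subseteq[i]$ and columns $Q\subseteq N\setminus[i]$. Since $\mathcal P_i$ is a test family, its rows span the row space. Since $\mathcal Q_i$ is a test family, a vector in the row space is determined by its entries on $\mathcal Q_i$.

To evaluate $f(S)$, we express the row $S\cap[i]$ as a combination of the rows in $\mathcal P_i$, for $i=0,\dots,n$. This is trivial for $i=0$. If $(a_P)$ are the coefficients for $i-1$, then
$$f((S\cap[i])\cup Q)=\sum_{P\in\mathcal P_{i-1}}a_P\,f(P\cup(S\cap\{i\})\cup Q)\qquad(Q\in\mathcal Q_i).$$
The coefficients for $i$ now solve a linear system whose entries are known values of $f$. At $i=n$ we obtain $f(S)$. □

**Lemma 2.** *Let $F$ be $(m,W)$-decomposable and let $k=W(\lfloor4W^4\ln m\rfloor+1)$. Suppose $F(S)\ne0$, and let $A\subseteq N\setminus S$ and $B\subseteq S$ have at least $k$ elements each. Then $F((S\cup A')\setminus B')\neq0$ for some $A'\subseteq A$ and $B'\subseteq B$, not both empty.*

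*Proof.* Form $g=k/W$ disjoint groups, each consisting of a list of $W$ elements of $A$ and a list of $W$ elements of $B$. A *move* in a group is a pair $(A',B')$ of intervals of its two lists, not both empty. Applying the move adds $A'$ and deletes $B'$. A group has at most $4W^4$ moves. A move is *neutral* for term $j$ if $w_j(A')=w_j(B')$.

Every term has a neutral move in every group. An element of weight zero gives one immediately. Otherwise, let $p_0<\dots<p_W$ and $q_0<\dots<q_W$ be the partial sums of the two lists, with $p_W\le q_W$ by symmetry. For each $i$, the smallest $q_l\ge p_i$ satisfies $0\le q_l-p_i<W$. Two of these $W+1$ differences coincide, which gives two nonempty intervals of equal weight.

Go through the groups in order. In each, choose a move that is neutral for at least a $1/(4W^4)$ fraction of the terms that have no chosen neutral move yet. Since $m(1-1/(4W^4))^g<1$, every term receives one.

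For $J\subseteq[g]$, let $S_J$ result from applying the chosen moves of the groups in $J$. Then $\sum_J(-1)^{|J|}F(S_J)=0$, because each term cancels in pairs along its neutral move. Hence $F(S_J)\ne0$ for some $J\neq\emptyset$. □

**Lemma 3.** *If $F$ is $(m,W)$-decomposable and not identically zero, then $F(S)\ne0$ for some $S$ and $t\in\{0,\dots,n\}$ with $|S\triangle[t]|<2k$.*

*Proof.* We choose sets $S_0,\dots,S_n$ in the support of $F$. Let $S_0$ be inclusion-minimal. Choose $S_t$ so that $S_t\triangle[t]$ is inclusion-minimal subject to being contained in $S_{t-1}\triangle[t]$.

Put $A_t=[t]\setminus S_t$ and $B_t=S_t\setminus[t]$. Minimality and Lemma 2 give $\min(|A_t|,|B_t|)<k$. Moreover, $A_0=B_n=\emptyset$ and $A_t\subseteq A_{t-1}\cup\{t\}$. Take the first $t$ with $|B_t|<k$. Either $t=0$ or $|A_{t-1}|<k$, and in both cases $|A_t|\le k$. □

**Theorem 4.** *Let $f$ be $(m,W)$-decomposable.*

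1. *A fixed list of $n^{O(W^5\log m)}$ queries reconstructs $f$.*
2. *Draw each sample by choosing a uniform size in $\{0,\dots,n\}$ and then a uniform set of that size. After $n^{O(W^5\log m)}\log(2/\delta)$ samples, with probability $1-\delta$, the only $(m,W)$-decomposable function consistent with the data is $f$.*

*Proof.* Every member of $V_I$ is $(m,W)$-decomposable on $I$. By Lemma 3, the sets at distance less than $2k$ from a prefix of $I$ form a test family. There are at most $(n+1)^{2k}$ of them, so Lemma 1 proves the first claim.

For the second claim, define $k$ with $2m$ in place of $m$. Let $F\ne0$ be $(2m,W)$-decomposable. Lemma 3 holds for every ordering of $N$. Taking a random ordering and a union bound shows that, for some size, $F$ is nonzero on at least an $(n+1)^{-2k}$ fraction of the sets of that size. A sample therefore satisfies $F(S)\ne0$ with probability at least $p=(n+1)^{-2k-1}$.

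Fix one of the $(W+1)^{mn}$ choices of weights for a hypothesis $h$. The differences $h-f$ lie in a linear space of $(2m,W)$-decomposable functions, of dimension at most $d=m(nW+1)+1$. As long as the subspace vanishing on the samples is nonzero, the next sample lowers its dimension with probability at least $p$. So $d\lceil p^{-1}\ln(d(W+1)^{mn}/\delta)\rceil$ samples make all these subspaces zero with probability $1-\delta$. □

### 2.2 The dependence on the weights

A variant of the construction in [BS17] shows that the exponent must be polynomial in $W$.

**Proposition 5.** *For $W\le n^{1/4}$, every one-round algorithm with $n^{\sqrt W/4}$ queries has expected error at least $1/2-O(W^{-1/2})$ on some $(3,W)$-decomposable submodular function with range in $[0,1]$.*

*Proof.* Choose uniformly random sets $B\subseteq U\subseteq N$ with $|U|=W^2$ and $|B|=W$. Let $G=U\setminus B$ and $k=\lfloor\sqrt W\rfloor$, and define
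$$h(S)=\min\{|S\cap B|+W|S\setminus U|,\,W\}+\min\{|S\cap G|+W|S\setminus U|,\,k\},$$
$$f(S)=\frac12+\frac{h(S)}{2(W+k)}-\frac{|S\cap U|}{2W^2}.$$
Then $f(G)=O(W^{-1/2})$. The value $f(S)$ is determined by $U$ unless $S\subseteq U$ and $|S|>k$. For a fixed query, that event has probability at most $(W^2/n)^{k+1}\le n^{-\sqrt W/2}$.

Except with probability $n^{-\sqrt W/4}$, the output therefore equals a set $\hat S$ determined by $U$ and the algorithm's coins. Conditional on these, $\mathbb E\,h(\hat S)\ge\mathbb E|\hat S\cap B|=|\hat S\cap U|/W$. Hence $\mathbb Ef(\hat S)\ge1/2-O(W^{-1/2})$. □

## 3 Any Number of Rounds

### 3.1 The algorithm

Let $f$ be a cut function with $m\ge n$ hyperedges. Put $\gamma_e=\alpha_e+\beta_e$ for $e\in E$, and $\gamma_D=0$ for $D\notin E$. We use the identities
$$\sum_{R\subseteq D}(-1)^{|R|}\mathbf 1[e\cap R=\emptyset]=\mathbf 1[D\subseteq e],\qquad \sum_{R\subseteq D}(-1)^{|R|}\mathbf 1[e\subseteq R]=(-1)^{|D|}\mathbf 1[D=e].\tag{1}$$
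The quantity $y(D)=-\sum_{R\subseteq D}(-1)^{|R|}(f(R)+f(N\setminus R))$ costs $2^{|D|+1}$ queries. By (1),
$$y(D)=\sum_{e\supseteq D}\gamma_e+(-1)^{|D|}\gamma_D\qquad(D\ne\emptyset).\tag{2}$$

Fix $I\subseteq N$ and an integer $k>\log m$ with $k=O(\log m)$. We will build a test family for $I$. Let $X=\{e\cap I:e\in E\}$ be the unknown set of *traces*. For $D\subseteq I$, the monomial $x_D\in\mathbb R^X$ is $x_D(z)=\mathbf 1[D\subseteq z]$, so $x_Dx_{D'}=x_{D\cup D'}$. Give $\mathbb R^X$ the positive definite inner product $\langle p,q\rangle=\sum_{e\in E}\gamma_e\,p(e\cap I)q(e\cap I)$.

Call $D\subseteq I$ *low* if it is empty or contained in a trace of size at most $4k$. Otherwise call it *high*. Subsets of low sets are low, and there are at most $\Gamma=m2^{4k}=m^{O(1)}$ low sets.

A family $\mathcal C$ of subsets of $I$ of size at most $d$ is *$d$-complete* if:

1. it contains every low set of size at most $d$; and
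2. for every high $D$ with $|D|\le d$, the monomial $x_D$ is spanned by the monomials of the high members of $\mathcal C$.

Write $\mathcal C^c$ for the family of unions of $c$ members of $\mathcal C$, with repetition allowed.

**Lemma 6.** *If $\mathcal C$ is $d$-complete, then $\mathcal C^c$ is $cd$-complete.*

*Proof.* Split a set $D$ of size at most $cd$ into $c$ parts of size at most $d$. If all parts are low, as happens whenever $D$ is low, then $D\in\mathcal C^c$. Otherwise, expand the monomial of each high part over high members of $\mathcal C$ and multiply out. Every resulting set is in $\mathcal C^c$ and has a high subset, so it is high. □

**Lemma 7** (Pruning). *Given a $d$-complete family $\mathcal C$ with $d\le k$, one round of $|\mathcal C|^2m^{O(1)}$ queries yields a $d$-complete family of size $m^{O(1)}$.*

*Proof.* Query the symmetric matrix $H=(y(D\cup D'))_{D,D'\in\mathcal C}$. If $D$ or $D'$ is high, then $D\cup D'$ is a high set of size at most $2k$, so it is not a hyperedge. By (2), the entry is then $\langle x_D,x_{D'}\rangle$. The high rows thus have rank at most $m$, and $H$ has rank at most $m+\Gamma$.

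Select a basis among the rows and remove it. Do this $\Gamma+1$ times, each time among the remaining rows. At least one selected basis $\mathcal B$ contains no low set, although we do not know which one. Every unselected row is spanned by $\mathcal B$.

Let $D\ne\emptyset$ be unselected. Write its row as a combination of the rows in $\mathcal B$ with coefficients $a_B$, and set $p=x_D-\sum_{B\in\mathcal B}a_Bx_B$. The coefficient vector $v$ of this expression satisfies $Hv=0$, so
$$0=v^{\mathsf T}Hv=\langle p,p\rangle+(-1)^{|D|}\gamma_D.$$
If $D$ is high, then $\gamma_D=0$ and hence $p=0$. So $x_D$ is spanned by selected high sets. If $D$ is low, take a trace $z\supseteq D$ of size at most $4k$. It contains no high set, so $p(z)=1$ and $\langle p,p\rangle>0$. Therefore $|D|$ is odd.

Add $\emptyset$ to the selected sets. They now include every low set of even size at most $d$. Return them together with all their one-element extensions within $I$ of size at most $d$. The extensions supply the low sets of odd size. □

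**Lemma 8.** *If $\mathcal C$ is $k$-complete, then the subsets of members of $\mathcal C^4$, together with their complements in $I$, form a test family for $I$.*

*Proof.* First, the monomials of degree at most $\log m$ span $\mathbb R^X$. Suppose some nonzero vector were orthogonal to them all. Repeatedly pick an element on which the remaining traces in its support disagree, and keep the smaller side. This gives a product of at most $\log m$ factors $x_{\{a\}}$ or $1-x_{\{a\}}$ that is nonzero on exactly one trace of the support, a contradiction. By completeness, the monomials of $\mathcal C$ span $\mathbb R^X$.

Every $F\in V_I$ has the form
$$F(T)=\sum_{z\in X\cup\{\emptyset\}}\big(a_z\mathbf 1[z\cap T=\emptyset]+b_z\mathbf 1[z\subseteq T]\big)$$
with real coefficients. Set $b_D=0$ for all other $D$. By (1),
$$\widehat F(D):=\sum_{R\subseteq D}(-1)^{|R|}F(R)=\sum_{z\supseteq D}a_z+(-1)^{|D|}b_D.$$
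Suppose $F$ vanishes on the proposed family. Then $\widehat F=0$ on $\mathcal C^4$.

Fix a trace $z$ with $|z|>4k$. The probability that $k$ independent uniform elements of $z$ all lie in a given trace of size at most $2k$ is less than $2^{-k}<1/m$. So some nonempty $D^*\subseteq z$ of size at most $k$ lies in no such trace.

We may assume $D^*\in\mathcal C$. This is automatic if $D^*$ is low. If it is high, then $x_{D^*}(z)=1$ and completeness give a high member of $\mathcal C$ inside $z$, which we use instead.

Write the indicator of $z$ in $\mathbb R^X$ as $\sum_{D\in\mathcal C}c_Dx_D$. Multiplying by $x_{D^*}$ shows that it also equals $\sum_Dc_Dx_{D\cup D^*}$. No set $D\cup D^*$ is a trace, because it has size at most $2k$ and contains $D^*$. Hence
$$a_z=\sum_{D\in\mathcal C}c_D\widehat F(D\cup D^*)=0.$$
The same argument for $T\mapsto F(I\setminus T)$ gives $b_z=0$.

Only traces of size at most $4k$ now contribute to $F$, so $\widehat F$ vanishes on high sets. It also vanishes on low sets, since each is a union of four low members of $\mathcal C$. Möbius inversion gives $F=0$. □

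---

**Algorithm 1.** Reconstructing a cut function in $r$ rounds.

Let $h=\lfloor\log m\rfloor+1$ and $c=\lceil h^{1/r}\rceil$. Let $d=c^j$ be the largest power of $c$ less than $h$, and let $k=d\lceil h/d\rceil$.

1. For every prefix and every suffix $I$ of $N$, in parallel:
   - let $\mathcal C$ consist of the subsets of $I$ of size at most one;
   - repeat $j$ times: replace $\mathcal C$ by the pruning of $\mathcal C^c$;
   - apply Lemma 8 to $\mathcal C^{k/d}$ to obtain a test family for $I$.
2. Make the queries of Lemma 1.

---

**Lemma 9.** *Algorithm 1 reconstructs $f$ in at most $r$ rounds with $m^{O((\log m)^{1/r})}$ queries.*

*Proof.* We have $j\le r-1$, $k/d\le c$ and $h\le k<2h$. The initial family is $1$-complete, so $\mathcal C^{k/d}$ is $k$-complete by Lemmas 6 and 7. Correctness follows from Lemmas 8 and 1. Each pruning takes one round, and Step 2 takes one more.

Pruned families have size $m^{O(1)}$, with an absolute constant in the exponent. All unions formed in Step 1 have $O(\log m)$ elements, and hence $m^{O(1)}$ subsets. Every family therefore has size $m^{O(c)}$. The only other computation is linear algebra on the queried values. □

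### 3.2 Indistinguishability

Both lower bounds reveal a random function in $r$ stages.

**Lemma 10.** *Let $f$ be a random function, $\mathcal E$ an event, and $R_1,\dots,R_r$ random variables. Suppose that, for each $i$, there is a function $F_i$ determined by $R_1,\dots,R_i$ such that*
$$\Pr[\mathcal E\text{ and }f(S)\ne F_i(S)]\le p$$
*for every set $S$ determined by $R_1,\dots,R_{i-1}$. Then, except with probability $rqp+\Pr[\neg\mathcal E]$, the output of an $r$-round algorithm with $q$ queries equals a set determined by $R_1,\dots,R_r$ and its coins.*

*Proof.* Fix the coins and simulate the algorithm, answering round $i$ with $F_i$ and allowing at most $q$ queries per round. The simulated queries of round $i$ are determined by $R_1,\dots,R_{i-1}$. If all simulated answers are correct, the real run is identical. A union bound finishes the proof. □

For a nonnegative measure $\mu$ on $2^U$, let $|\mu|$ be its mass and let $\mathrm{cov}_\mu(S)=\mu\{e:e\cap S\ne\emptyset\}$. For a *mask* $A$ disjoint from $U$, let $A+\mu$ be the measure obtained by adding $A$ to every set. Then $\mathrm{cov}_{A+\mu}(S)$ equals $|\mu|$ if $S$ meets $A$, and equals $\mathrm{cov}_\mu(S\cap U)$ otherwise.

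If $(A,U)$ is a uniformly random pair of disjoint subsets of given sizes, then for every fixed $S$,
$$\Pr\big[S\cap A=\emptyset\text{ and }|S\cap U|>k\big]\le\left(\frac{|U|}{|A|+|U|}\right)^{k+1}.\tag{3}$$
This follows by conditioning on $A\cup U$. Masks thus hide $\mu$ from large queries. The next lemma hides it from small ones. A *polynomial* on $2^U$ means a polynomial in the indicator variables of the elements.

**Lemma 11** (Hiding). *Let $u=|U|$ be sufficiently large, $1\le k\le u^{0.01}$, and $M=2u^k$. There is a permutation-invariant measure $\omega$ on $2^U$ with $|\omega|\le u^{-0.05}$ and the following property. Suppose that:*

- *$U=B\sqcup G$, where $|B|,|G|\ge u^{0.9}$;*
- *$\bar\nu$ is a measure of mass at most $2$ on sets of size at most $u^{0.1}$, invariant under permutations of $B$ and of $G$;*
- *$\nu$ is a measure with $|\int p\,d\nu-\int p\,d\bar\nu|\le M^{-2}$ for every polynomial $p:2^U\to[-1,1]$ of degree at most $k$.*

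*Then there is a measure $\rho$ with at most $M$ atoms such that $|\rho|=|\omega|$ and*
$$\mathrm{cov}_{\nu+\rho}(S)=\mathrm{cov}_\omega(S)\qquad\text{whenever }|S|\le k.$$
*Every atom of $\rho$ contains at least an $|\omega|$ fraction of $G$. The choice of $\rho$ depends only on $(B,G)$ and the values of $\mathrm{cov}_\nu$ on sets of size at most $k$.*

*Proof.* Let $K=k+1$ and $t_j=j^2/(2K^2)$ for $j\in[K]$. Let $P_j$ be the distribution that includes each element independently with probability $t_j$, and write $\mathbb E_j$ for its expectation. Put $\eta=u^{-0.1}$ and $\omega=3\eta\sum_jP_j$. Then $|\omega|=3\eta K\le u^{-0.05}$.

A set $x$ is *$j$-typical* if its density in each of $B$ and $G$ is $(1\pm u^{-1/4})t_j$. It is *typical* if it is $j$-typical for some $j$. Since $t_1\ge u^{-0.02}/8$, typical sets have density greater than $|\omega|$ in $G$. By the Chernoff bound, $x\sim P_j$ fails to be $j$-typical with probability at most $\exp(-u^{1/3})$.

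For polynomials of degree at most $k$, define
$$\Lambda(p)=\int p\,d\omega-\int(p-p(\emptyset))\,d\nu.$$
These polynomials are spanned by $1$ and the functions $e\mapsto\mathbf 1[e\cap S\ne\emptyset]$ with $|S|\le k$. So $\Lambda$ depends only on the stated values of $\mathrm{cov}_\nu$, and it suffices to represent $\Lambda$ by a nonnegative measure $\rho$ on typical sets. The space of polynomials has dimension at most $M$, so Carathéodory's theorem then bounds the number of atoms.

By Farkas' lemma, we must show that $\Lambda(p)\ge0$ whenever $p\ge0$ on typical sets. Normalize so that $\max|p|=1$.

*Extrapolation.* Every univariate polynomial $q$ of degree at most $k$ satisfies $q(0)=\sum_j\lambda_jq(t_j)$, where
$$|\lambda_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!(K+j)!}\le2.$$
Apply this to $q(t)=\mathbb E[p(e\cup x)-p(x)]$, where $x$ includes each element independently with probability $t$. Integrating over $e$ gives
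$$\int(p-p(\emptyset))\,d\bar\nu=\sum_j\lambda_j\,\mathbb E_j[p(x)\Delta_j(x)],\qquad\Delta_j(x)=\int\big(t_j^{-|e|}\mathbf 1[e\subseteq x]-1\big)\,d\bar\nu(e).$$

*Typical sets.* Let $x$ be $j$-typical, and let $e$ be uniform with prescribed numbers of elements in $B$ and $G$. Then $\Pr[e\subseteq x]$ is a product of $|e|$ factors $(|x\cap Y|-i)/(|Y|-i)$, with $Y\in\{B,G\}$ and $i<u^{0.1}$. Each factor is $(1\pm2u^{-1/4})t_j$. Since $\bar\nu$ is a nonnegative combination of such distributions, $|\Delta_j(x)|\le8u^{-0.15}\le\eta$.

*Other sets.* For every $x$ we have $|\Delta_j(x)|\le2t_1^{-u^{0.1}}$. Summed over $j$, the sets that are not $j$-typical therefore contribute at most $\exp(-u^{1/4})\le M^{-2}$ to the two integrals in $\Lambda$.

Let $s_j=\mathbb E_j[p(x)\mathbf 1[x\text{ is }j\text{-typical}]]\ge0$. Replacing $\nu$ by $\bar\nu$ changes $\Lambda(p)$ by at most $2M^{-2}$. Hence
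$$\Lambda(p)\ge\sum_j(3\eta-2\eta)s_j-3M^{-2}\ge\eta s_K-3M^{-2}.$$
The distribution $P_K$ is uniform. The polynomial $p$ has at most $M$ Fourier coefficients, each of absolute value at most $\mathbb E_K|p|$, so $\mathbb E_K|p|\ge1/M$. It follows that $s_K\ge1/(2M)$. Since $\eta M\ge6$, we obtain $\Lambda(p)\ge0$. □

### 3.3 Hardness of exact minimization

In this subsection and the next, $n=2^\ell$ with $\ell$ sufficiently large.

**Lemma 12.** *Let $C=\lfloor\ell^{1/r}/2\rfloor$ and assume $C\ge6$. There is a distribution over cut functions with $n^3$ hyperedges on which every $r$-round algorithm with $n^{C/4}$ queries finds a minimizer with probability at most $1/2+o(1)$.*

*Proof.* For $0\le i<r$, set $u_i=2^{\lceil\ell/C^i\rceil}$, $k_i=C^i$ and $M_i=2u_i^{k_i}\le2n^2$. Set $u_r=\ell$ and $k_r=\ell-1$. We have
$$\log u_{r-1}\ge2^{r-1}\ell^{1/r}\ge2^{2\sqrt{\log\ell}-1}\ge100\log\ell,$$
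so Lemma 11 applies to $(u_i,k_i)$ for every $i<r$.

**The construction.** Let $U_0=N$. For $i<r$, partition $U_i$ uniformly into $G_i$, $U_{i+1}$ and $A_{i+1}$, with $|G_i|=u_i/2$ and $|U_{i+1}|=u_{i+1}$. Let $R_{i+1}$ record this partition. Working backwards, we define $f_i(S)=\mathrm{cov}_{\mu_i}(S)-b_i|S|$ on subsets of $U_i$, with $|\mu_i|\le2$ and $b_iu_i\le2$.

According to a fair coin, let $\mu_r$ be the uniform distribution on the even subsets or on the odd subsets of $U_r$. Let $b_r=(1-2^{-\ell})/\ell$. In both cases $\mathrm{cov}_{\mu_r}(S)=1-2^{-|S|}$ for $S\ne U_r$. By strict concavity, $f_r$ is positive on nonempty proper subsets. Also $f_r(\emptyset)=0$ and $f_r(U_r)=\pm2^{-\ell}$. So the coin decides whether the unique minimizer is $\emptyset$ or $U_r$.

For $i<r$, let $\bar\nu$ be the uniform distribution on the singletons of $U_i\setminus G_i$. With $\theta=M_i^{-2}/4$, define
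$$\nu=\bar\nu+\theta(A_{i+1}+\mu_{i+1})-\theta b_{i+1}\sum_{a\in U_{i+1}}\delta_{\{a\}}.$$
This measure is nonnegative, and its $\ell_1$ distance from $\bar\nu$ is at most $M_i^{-2}$. Take $\rho_i$ from Lemma 11 with $G=G_i$, and put $\mu_i=\nu+\rho_i$ and $b_i=2/u_i$. Then
$$f_i(S)=\Big[\mathrm{cov}_{\rho_i}(S)-\frac{|S\cap G_i|}{|G_i|}\Big]+\theta\Big[\mathrm{cov}_{A_{i+1}+\mu_{i+1}}(S)-b_{i+1}|S\cap U_{i+1}|\Big].\tag{4}$$
The hard function is $f=f_0$. It has $O(rn^2)$ hyperedges, which is at most $n^3$.

**The minimizer.** The first bracket in (4) is at least $|\rho_i|-1$. This is clear if $S$ meets every atom of $\rho_i$. Otherwise $S$ omits at least a $|\rho_i|$ fraction of $G_i$, and the bound holds again. The second bracket is at least $f_{i+1}(S\cap U_{i+1})$.

Both bounds are attained by $G_i\cup T$ for every $T\subseteq U_{i+1}$. Hence every minimizer of $f_i$ restricts to a minimizer of $f_{i+1}$. A minimizer of $f$, together with $U_r$, therefore reveals the coin.

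**The queries.** Call $S$ *$i$-safe* if it meets $A_i$ or $|S\cap U_i|\le k_i$. The mass $|\mu_i|$ is not random. On sets of size at most $k_i$, the value of $\mathrm{cov}_{\mu_i}$ is a fixed function of the size. So for $i$-safe $S$, the value $\mathrm{cov}_{A_i+\mu_i}(S)$ is determined by $R_i$.

Sets of size at most $k_{i-1}$ are $i$-safe, so $\rho_{i-1}$ is determined by $R_i$ as well. By (4), the value $f(S)$ of every $i$-safe set is determined by $R_1,\dots,R_i$.

Finally, $2u_i\le\sqrt{u_{i-1}}$. By (3), a set determined by $R_1,\dots,R_{i-1}$ fails to be $i$-safe with probability at most $u_{i-1}^{-(k_i+1)/2}\le n^{-C/2}$. For $i=r$, this uses $\log u_{r-1}\ge C$. By Lemma 10, with probability $1-o(1)$ the output equals a set determined without reference to the coin. □

### 3.4 Inapproximability

The weights in Lemma 12 shrink at every level, so its gap is tiny. To preserve the weight, we give each node many children. Their average is nearly symmetric and can be hidden without scaling it down.

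**Lemma 13.** *Let $C=\lfloor(\ell/(100\log\ell))^{1/r}\rfloor$ and assume $C\ge4000r$. There is a distribution over cut functions with range in $[0,1]$ and $n^{55}$ hyperedges on which every $r$-round algorithm with $n^{C/(40r)}$ queries has error at least $1/2-o(1)$ with probability $1-o(1)$.*

*Proof.* Note that $r\le\log\ell$. For $0\le i\le r$, set
$$u_i=2^{\lceil\ell/C^i\rceil}\ge\ell^{100},\qquad k_i=\lceil C^i/r\rceil\le\ell,\qquad M_i=2u_i^{k_i}.$$
Let $\omega_i$ be the corresponding measure from Lemma 11. We have $M_0=2n$ and $M_i\le2n^{4/r}$ for $i\ge1$, so $\prod_iM_i\le n^6$.

For $i\ge1$, let $a_i=\lfloor u_{i-1}^{0.1}/2\rfloor$. Since $u_i\le u_{i-1}^{2/C}$, we have $a_i+u_i\le u_{i-1}^{0.1}$ and $u_i/a_i\le u_{i-1}^{-0.05}$.

**The tree.** Let $N_0=N$. For $i=1,\dots,r+1$, put each element of $N_{i-1}$ in $B_i$ independently with probability $1/\ell$, and let $N_i=N_{i-1}\setminus B_i$.

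We build a tree of depth $r$. A node $v$ at depth $i$ has a region $U_v\subseteq N_i$ of size $u_i$, and the root has region $N$. If $i<r$, then $v$ has $M_i^8$ children. Each child $c$ independently chooses:

- a uniform mask $A_c\subseteq U_v\cap B_{i+1}$ of size $a_{i+1}$;
- a uniform region $U_c\subseteq U_v\setminus B_{i+1}$ of size $u_{i+1}$.

There are at most $n^{49}$ nodes. Let $R_i$ record $B_i$ and all masks and regions at depth $i$.

A node at depth $i$ *fails*, and gets no children, if $U_v\cap B_{i+1}$ or $U_v\setminus B_{i+1}$ has fewer than $u_i^{0.9}$ elements. By the Chernoff bound and $u_i\ge\ell^{100}$, with probability $1-o(1)$ no node fails.

**The measures.** At a leaf $v$, let $\nu_v$ be the uniform distribution on the singletons of $U_v\cap B_{r+1}$. At an internal node, let $\nu_v$ be the average of $A_c+\mu_c$ over its children. At every node of depth $i$, let $\mu_v=\nu_v+\rho_v$, where $\rho_v$ comes from Lemma 11 with $B=U_v\cap B_{i+1}$. Then $|\mu_v|=1+\sum_{j\ge i}|\omega_j|=1+o(1)$, and this mass is not random.

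We check the hypotheses of Lemma 11 by induction from the leaves, where they hold with $\bar\nu=\nu_v$. Let $v$ have depth $i<r$. For a child $c$, let $\sigma_c$ be the measure $\omega_{i+1}+|\nu_c|\delta_\emptyset$ on $2^{U_c}$. The measures $\mu_c$ and $\sigma_c$ have the same mass and the same coverage on sets of size at most $k_{i+1}$. They therefore agree on all polynomials of degree at most $k_{i+1}$.

Since $k_i\le k_{i+1}$, the measure $\nu_v$ agrees on polynomials of degree at most $k_i$ with the average of the measures $A_c+\sigma_c$. Given $U_v$ and $B_{i+1}$, these measures are i.i.d. Their mean $\bar\nu$ has the required mass, support and symmetry.

By Hoeffding's inequality, the integrals of a given Fourier character against the average and against $\bar\nu$ differ by more than $M_i^{-3}$ with probability at most $2e^{-M_i^2/8}$. Let $\mathcal E$ be the event that no node fails and that no such deviation occurs at any node, for any character of degree at most $k_i$. Then $\Pr[\mathcal E]=1-o(1)$. A polynomial of degree at most $k_i$ with range in $[-1,1]$ has at most $M_i$ Fourier coefficients, all in $[-1,1]$. So the last hypothesis of Lemma 11 holds on $\mathcal E$.

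Let $\mu$ be the measure at the root. On $\mathcal E$, define
$$f(S)=\frac12+\frac{\mathrm{cov}_\mu(S)}{2|\mu|}-\frac{|S|}{2n},$$
and otherwise let $f=0$. This is a cut function with range in $[0,1]$ and at most $n^{55}$ hyperedges.

**The queries.** Call $S$ *$i$-safe* if, for every node $c$ at depth $i$, either $S$ meets $A_c$ or $|S\cap U_c|\le k_i$. For such $S$, the values $\mathrm{cov}_{A_c+\mu_c}(S)$ are determined by $R_i$. In particular, $R_1,\dots,R_i$ determine every $\rho_v$ at depth $i-1$. On $\mathcal E$, they therefore determine $f$ on all $i$-safe sets.

Condition on $R_1,\dots,R_{i-1}$ and on the event that the parent $v$ of $c$ does not fail. By symmetry, $(A_c,U_c)$ is then a uniform pair of disjoint subsets of $U_v$. By (3) and a union bound over nodes, Lemma 10 applies with
$$p=n^{49}\max_iu_{i-1}^{-0.05k_i}\le n^{49-C/(20r)}.$$
With probability $1-o(1)$, the output thus equals a set $\hat S$ determined by $R_1,\dots,R_r$ and the algorithm's coins.

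**The gap.** With probability $1-o(1)$, we have $|N_{r+1}|=(1-o(1))n$. The hyperedges arising from the leaf measures $\nu_v$ have total mass one and avoid $N_{r+1}$. Hence $\mathrm{cov}_\mu(N_{r+1})=o(1)$ and $\min f=o(1)$.

For $b\in B_{r+1}$, let $\pi(b)$ be the average of $\nu_v(\{b\})$ over all leaves, counting failed or missing leaves as zero. Condition on $B_1,\dots,B_{r+1}$. Then $\pi(b)$ is an average of $M_0^8$ i.i.d. variables in $[0,1]$, one per child of the root. By symmetry, their mean does not depend on $b$.

With probability $1-o(1)$, every $\pi(b)$ is within $n^{-2}$ of this common mean. On $\mathcal E$ the $\pi(b)$ sum to one, so simultaneously for all $S$,
$$\mathrm{cov}_\mu(S)\ge\sum_{b\in S\cap B_{r+1}}\pi(b)\ge\frac{|S\cap B_{r+1}|}{|B_{r+1}|}-\frac2n.$$

Given $R_1,\dots,R_r$ and the coins, $\hat S$ is fixed and $B_{r+1}$ samples $N_r$ at rate $1/\ell$. The Chernoff bound gives $|\hat S\cap B_{r+1}|/|B_{r+1}|\ge|\hat S|/n-o(1)$ with probability $1-o(1)$. Therefore $f(\hat S)\ge1/2-o(1)$. □

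### 3.5 Main Result

**Theorem 14.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$ and all $r\ge1$.*

1. *A cut function with $m\ge n$ hyperedges can be reconstructed and minimized exactly, by a deterministic algorithm, with $m^{O((\log m)^{1/r})}$ queries in $r$ rounds. In particular, polynomial time and $O(\log\log m)$ rounds suffice.*
2. *If $\kappa=c(\log n)^{1/r}\ge1$, every $r$-round algorithm with $n^\kappa$ queries fails to minimize some cut function with $n$ hyperedges, with probability at least $1/2-o(1)$.*
3. *If $\kappa=\frac cr(\log n/\log\log n)^{1/r}\ge1$, every $r$-round algorithm with $n^\kappa$ queries has error at least $1/2-o(1)$, with probability $1-o(1)$, on some cut function with $n$ hyperedges and range in $[0,1]$.*

*Both lower bounds hold for coverage functions minus modular functions.*

*Proof.* The first claim is Lemma 9. For the others, apply Lemmas 12 and 13 on $2^\ell$ of the elements, where $\ell=\lfloor(\log n)/55\rfloor$, and let the function ignore the remaining elements. There are at most $n$ hyperedges. For sufficiently small $c$, the condition $\kappa\ge1$ implies the required lower bound on $C$, and $n^\kappa$ is at most the query bound of the corresponding lemma. Averaging over the distribution gives a single hard function for each algorithm. □

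## 4 Discussion

With polynomially many samples, the $1/2$ barrier holds for hypergraph cuts of linear size and survives any constant number of rounds. It gives way to exact recovery with quasi-polynomially many samples in one round, or with polynomially many in $O(\log\log n)$ rounds.

Our bounds for exact minimization match up to a constant factor in the exponent. For approximate minimization, the exponents differ by a factor $O(r(\log\log n)^{1/r})$, which we have not closed. All our algorithms use exact labels, and the second part of Theorem 4 bounds only the number of samples, not the running time.

Reconstruction with polynomially many queries cannot extend from cuts to all concave functions of cardinalities. For $|Z|=\log n$, write
$$\mathbf 1[S=Z]=\sum_{R\subseteq Z}(-1)^{|Z\setminus R|}\mathbf 1[|S\setminus R|=0].$$
Subtracting $\binom{|S\setminus R|}{2}$ makes each term concave in $|S\setminus R|$. Adding at most $n^2$ concave pair terms then gives $\mathbf 1[S=Z]-n\binom{|S|}2$. Finding $Z$ from this function takes $n^{\Omega(\log n)}$ queries in any number of rounds. We leave open whether decomposable functions can be minimized in few rounds, with polynomially many samples, without reconstructing them.
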